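# Generic Data Cannot Replace Semismoothness in Newton's Method for the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima and Qi proved that a Newton method for the Moreau-Yosida regularization of a convex function converges Q-superlinearly when the gradient of the regularization is BD-regular and semismooth at the solution. We show that semismoothness cannot be dropped even for almost all data. Uniformly close to any $C^2$ function whose Hessians lie between two positive multiples of the identity, we construct a strongly convex function with the following property. For almost every linear perturbation, the method with exact gradients and Hessians enters a set of Hausdorff dimension zero and never leaves it. There it reduces to a relaxed proximal point iteration, and it converges only linearly although the diagonal shifts tend to zero. This happens after one step from every point of a prescribed countable set. It happens after two steps from almost every point, provided that the first step is a full unshifted Newton step. Step sizes and shift parameters may be chosen adaptively from a prescribed countable set. In a variant of the example, the undamped Newton method fails to converge from almost every starting point, for all perturbations outside a set of arbitrarily small measure.

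## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex. We study the family of problems

$$\text{minimize}\quad f_v(x)=f(x)-\langle v,x\rangle, \tag{1}$$

indexed by a *tilt* $v\in\mathbb R^n$. For a fixed $\lambda>0$, the function $f_v$ has the same minimizer $\bar x$ as its Moreau-Yosida regularization

$$F_v(x)=\min_{z\in\mathbb R^n}\Big\{f_v(z)+\frac1{2\lambda}\|z-x\|^2\Big\}, \tag{2}$$

whose gradient $g_v$ is Lipschitz continuous. Fukushima and Qi [6] applied a generalized Newton method with line search to $F_v$. They obtained Q-superlinear convergence when $g_v$ is BD-regular and semismooth at $\bar x$. BD-regularity follows from strong convexity. Semismoothness is the standard hypothesis for nonsmooth Newton methods [12] and remains so in recent work [2]. It holds for tame data [4], but not in general.

The closest earlier negative result known to us is Kummer's example [9]. It is a bi-Lipschitz equation in one variable for which Newton's method fails from starting points arbitrarily near the root. The example is built around one root, and local convergence is restored when the right-hand side is changed.

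There are good reasons to expect every such failure to be exceptional. Almost every tilt removes degeneracy from smooth and from semialgebraic problems [16, 5]. For any strongly convex $f$, Rademacher's theorem shows that $g_v$ has a positive definite derivative at $\bar x$ for almost every $v$. Moreover, the gradient method with a small fixed step avoids any given null set from almost every starting point, a fact that underlies results such as [10]. One may therefore ask whether the theorem of [6] holds without semismoothness for almost every tilt and almost every starting point.

The purpose of this paper is to show that it can fail for almost all of them. We construct a function $f$ and a set $Z$ of Hausdorff dimension zero such that, for almost all data, the exactly computed iterates satisfy $x^k+\lambda v\in Z$ for every $k\ge2$. At these iterates the generalized Hessian consists of the single matrix $I/\lambda$, so the Newton step is the proximal point step [13]. This statement requires the first step to be a full unshifted Newton step. For starting points in a prescribed countable set, such as $\mathbb Q^n$, that requirement disappears and the conclusion holds for $k\ge1$. In both cases the parameters of the steps range over a prescribed countable set. Neither of the indices 1 and 2 can be lowered.

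Two known ideas enter the proof. The first is to prescribe derivatives on a large set while hardly changing the function, as in Alberti's Lusin-type theorem [1]. The second is to compress a family of lines into a null set by successive small changes of slope, as in the constructions of Besicovitch, Sawyer and Körner [3, 15, 8]. The link with Newton's method is that a Newton step on a quadratic piece forgets its starting point. The new iterate then determines $v$, and the Hessian there can be adjusted to steer a later iterate.

## 2 Preliminaries

We write $F$ and $g$ for the regularization of $f$ and its gradient, and $p_v(x)$ for the minimizer in (2). Recall that $g_v(x)=(x-p_v(x))/\lambda$ [7, Theorem XV.4.1.4]. Completing the square in (2) gives

$$g_v(x)=g(x+\lambda v)-v. \tag{3}$$

Thus, in the variable $y=x+\lambda v$, problem (1) is the equation $g(y)=v$. The map $(x,v)\mapsto(y,v)$ preserves Lebesgue measure, which we denote by $|\cdot|$. Matrix norms are operator norms, and $B_R$ is the open ball of radius $R$ about the origin.

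The set $\partial_Bg(y)$ consists of all limits of $\nabla g(y^i)$, where $y^i\to y$ and $g$ is differentiable at $y^i$. BD-regularity at $y$ means that all these matrices are nonsingular. Semismoothness at $\bar y$ means that $g$ is directionally differentiable there and that $g(y)-g(\bar y)-V(y-\bar y)=o(\|y-\bar y\|)$ uniformly in $V\in\partial_Bg(y)$.

Throughout, $\hat f$ is a given $C^2$ function with

$$c_1I\preceq\nabla^2\hat f\preceq c_2I,\qquad 0<c_1\le c_2, \tag{4}$$

and $\hat F$ is its regularization. We fix numbers

$$L=1/\lambda,\qquad 0<\mu<\frac{c_1}{1+\lambda c_1},\qquad m\in\{\mu,L\}. \tag{5}$$

The matrix $mI$ will be the Hessian that the algorithm sees.

Let $\mathcal K$ be the class of $C^1$ functions that are $\mu$-strongly convex and have an $L$-Lipschitz gradient. For $G\in\mathcal K$, let $H_G(y)$ be the derivative of $\nabla G$ at $y$ if it exists, and $mI$ otherwise. Then $H_G$ is a Borel field of symmetric matrices with $\mu I\preceq H_G\preceq LI$. Let $\mathcal C$ be the class of $C^2$ functions $G$ such that

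$$(\mu+\gamma_G)I\preceq H_G\preceq(L-\gamma_G)I$$

everywhere, for some $\gamma_G>0$. Put

$$\Delta(G,G')=\sup|G-G'|+\sup\|\nabla G-\nabla G'\|+\int_{\mathbb R^n}\|H_G-H_{G'}\|\,dy .$$

The following proposition allows us to construct $F$ instead of $f$.

**Proposition 1** *The function $\hat F$ belongs to $\mathcal C$. If $F\in\mathcal K$ and $\sup|F-\hat F|\le\delta$, then $F$ is the regularization of a strongly convex function $f:\mathbb R^n\to\mathbb R$ with $\sup|f-\hat f|\le\delta$.*

**Proof.** The map $\hat p=(I+\lambda\nabla\hat f)^{-1}$ is $C^1$, and $H_{\hat F}=(\lambda I+\nabla^2\hat f(\hat p)^{-1})^{-1}$. The first assertion follows from (4) and (5).

Conjugation exchanges strong convexity with modulus $a$ and Lipschitz continuity of the gradient with constant $1/a$ [14, Proposition 12.60]. Hence $h=F^*-\frac\lambda2\|\cdot\|^2$ is convex with a Lipschitz gradient, and $f=h^*$ is strongly convex. The regularization of $f$ has conjugate $h+\frac\lambda2\|\cdot\|^2=F^*$, so it equals $F$. Conjugation does not increase uniform distances. Therefore $|h-\hat f^*|\le\delta$ and $|f-\hat f|\le\delta$. In particular, $f$ is finite. □

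For $G,G'\in\mathcal C$, we call $G'$ an *$\eta$-modification* of $G$ if

$$\Delta(G,G')\le\eta\quad\text{and}\quad\|H_{G'}(y)-mI\|\le\|H_G(y)-mI\|+\eta\quad\text{for all }y. \tag{6}$$

The second condition keeps Hessians that are close to $mI$ close to it. Under successive modifications the parameters add. If $u$ is supported in a fixed bounded set and has sufficiently small $C^2$ norm, then $G+u$ is an $\eta$-modification of $G$. We shall use three further devices.

**Lemma 1** *Let $G\in\mathcal C$, let $P\subset\mathbb R^n$ be finite, and let $\eta>0$. For every sufficiently small $\varrho>0$ there is an $\eta$-modification $G'$ of $G$ that equals $G$ outside the closed balls of radius $\varrho$ about the points of $P$ and satisfies $\|H_{G'}(a)-mI\|<\eta$ for all $a\in P$.*

**Proof.** Choose $\theta\in(0,1)$ with $(1-\theta)L<\eta$, and put $E_a=\theta(mI-H_G(a))$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Given $\omega>0$, the function $\chi(t)=\chi_0(\kappa\log(t/\varrho))$ satisfies $|t\chi'(t)|\le\omega$ and $|t^2\chi''(t)|\le\omega$ if $\kappa>0$ is small, independently of $\varrho$. Take $\varrho$ so small that the balls are disjoint, and set

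$$G'(y)=G(y)+\tfrac12\sum_{a\in P}\chi(\|y-a\|)\,\langle E_a(y-a),y-a\rangle .$$

In the ball about $a$, differentiation gives

$$H_{G'}(y)=(1-\theta\chi)H_G(y)+\theta\chi\,mI+R(y),\qquad \|R(y)\|\le\|H_G(y)-H_G(a)\|+3L\omega,$$

with $R(a)=0$. The sum of the first two terms has its spectrum in $[\mu+(1-\theta)\gamma_G,\,L-(1-\theta)\gamma_G]$ and is no farther from $mI$ than $H_G(y)$ is. For small $\omega$ and $\varrho$, it follows that $G'\in\mathcal C$ and that the second condition in (6) holds. Finally, $\Delta(G,G')=O(\varrho)$ and $\|H_{G'}(a)-mI\|\le(1-\theta)L$. □

The next lemma is an elementary approximate form of a Lusin-type theorem; compare [1].

**Lemma 2** *For each $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$ and $n$, with the following property. Let $\Omega$ be bounded and open, let $A$ be a Borel field of symmetric matrices on $\Omega$ with $\|A\|\le\beta$, and let $\varepsilon>0$. Then some $u\in C_c^\infty(\Omega)$ satisfies*

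$$|u|+\|\nabla u\|\le\varepsilon,\qquad\|\nabla^2u\|\le C_\theta\beta$$

*everywhere, and $\|\nabla^2u-A\|\le\varepsilon$ on $\Omega$ outside a set of measure at most $\theta|\Omega|+\varepsilon$.*

**Proof.** Fix a smooth function $\zeta$ with compact support in $(-\frac12,\frac12)^n$ that equals 1 on a concentric open cube of volume $1-\theta$. Consider the closed cubes $Q\subset\Omega$ of a grid of side $h$. Let $y_Q$ be the center of $Q$ and $A_Q$ the mean of $A$ over $Q$, and put

$$u(y)=\tfrac12\sum_Q\zeta\Big(\frac{y-y_Q}h\Big)\langle A_Q(y-y_Q),y-y_Q\rangle .$$

Then $\|\nabla^2u\|\le C_\theta\beta$ and $|u|+\|\nabla u\|=O(h)$. On a fraction $1-\theta$ of each $Q$ we have $\nabla^2u=A_Q$. As $h\to0$, the measure of the uncovered part of $\Omega$ tends to zero and the means converge to $A$ in $L^1$. Hence a small $h$ suffices. □

**Lemma 3** *Let $G\in\mathcal C$ and $R,\eta>0$. There are an $\eta$-modification $G'$ of $G$ and finitely many disjoint open cubes, covering $B_R$ up to measure $\eta$, on each of which $G'$ is a quadratic polynomial.*

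**Proof.** Take $\zeta$ as above with $\theta|B_{R+1}|\le\eta$. For each grid cube $Q$ meeting $B_R$, let $q_Q$ be the second-order Taylor polynomial of $G$ at $y_Q$. Put

$$G'(y)=G(y)+\sum_Q\zeta\Big(\frac{y-y_Q}h\Big)\big(q_Q(y)-G(y)\big).$$

For $i=0,1,2$, the derivatives of order $i$ of $q_Q-G$ are $o(h^{2-i})$ on $Q$, uniformly in $Q$. So the $C^2$ norm of $G'-G$ tends to zero with $h$. On the inner cube of $Q$ we have $G'=q_Q$. □

## 3 Algorithm

We consider the algorithm of [6] for problem (1), with function values, gradients and Hessians evaluated exactly.

**Algorithm:**

**Step 0** (Initialization). Fix $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, a point $x^0$, and a summable strictly decreasing sequence $\varepsilon_k>0$. Put $k:=0$.

**Step 1** (Search direction). Take $V_k:=\nabla g_v(x^k)$ and a shift $\alpha_k\ge0$, and put

$$d^k:=-(V_k+\alpha_kI)^{-1}g_v(x^k).$$

**Step 2** (Line search). Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ for which

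$$F_v(x^k+\tau d^k)\le F_v(x^k)+\sigma\tau\langle g_v(x^k),d^k\rangle+\varepsilon_k .$$

Put $x^{k+1}:=x^k+\tau_kd^k$, increase $k$ by one, and go to Step 1. □

The existence of $V_k$ will be part of our conclusions. In [6] the shifts are positive, but $V_k$ need only approach $\partial_Bg_v(x^k)$. The choice $\alpha_k=0$ is therefore covered as well: one uses the matrix $V_k-\alpha_k'I$ and a shift $\alpha_k'\in(0,\mu)$, with $\alpha_k'\to0$. For strongly convex $f$, Theorem 4 of [6] gives Q-superlinear convergence if $\alpha_k\to0$, $\varepsilon_k=o(\|g_v(x^k)\|^2)$, and $g_v$ is semismooth at $\bar x$.

It is convenient to ignore how step sizes and shifts are selected. A *rule* is a triple $\pi=(\tau,c,s)$ with $0<\tau\le1$, $c\ge0$ and $0\le s\le2$. For a positive definite matrix $A$, put

$$D_\pi(A,r)=\tau\,(A+c\|r\|^sI)^{-1}r,$$

where $\|r\|^0=1$. The *Newton rule* is $(1,0,0)$. The *run* from $(x^0,v)$ with rules $\pi_0,\pi_1,\dots$ is given, in the variable $y^k=x^k+\lambda v$, by

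$$y^{k+1}=y^k-D_{\pi_k}\big(\nabla g(y^k),\,g(y^k)-v\big). \tag{7}$$

It is *well defined* if $g$ is differentiable at every $y^k$. We fix a set $\mathcal P$ of rules as follows:

$$\mathcal P\text{ is any countable set if }m=L,\qquad\mathcal P=\{(1,0,0)\}\text{ if }m=\mu. \tag{8}$$

The recursion (7) is very sensitive to changes of the Hessian on small sets. We therefore work with a model in which the later Hessians are replaced by $mI$, and we show at the end that the model is exact.

A *word* is a finite sequence $w=(\pi_1,\dots,\pi_l)$ in $\mathcal P$, with $l\ge1$. For $G\in\mathcal K$, let $T_{G,v}$ be the result of applying in order the maps

$$z\mapsto z-D_{\pi_i}(mI,\nabla G(z)-v),\qquad i=2,\dots,l. \tag{9}$$

It is the identity if $l=1$. Suppressing the dependence on $w$, define

$$\begin{aligned}\Phi_G(y,A,v)&=T_{G,v}\big(y-D_{\pi_1}(A,\nabla G(y)-v)\big),& Y_G(y,v)&=\Phi_G(y,H_G(y),v),\\ N_G(y,v)&=y-H_G(y)^{-1}(\nabla G(y)-v),& Y_G^+(y,v)&=Y_G(N_G(y,v),v).\end{aligned}$$

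Thus $Y_G$ uses the Hessian of $G$ once, and $Y_G^+$ precedes this by a full Newton step. The map $\Phi_G$ is continuous on $\{A\succ0\}$. Moreover,

$$\nabla G_i\to\nabla G\text{ uniformly}\quad\Longrightarrow\quad\Phi_{G_i}\to\Phi_G\text{ uniformly on compact subsets of }\{A\succ0\}. \tag{10}$$

For fixed $y$, the map $v\mapsto N_G(y,v)$ is affine with determinant at least $L^{-n}$. Hence every Borel function $\varphi\ge0$ satisfies

$$\int\varphi(N_G(y,v))\,dv\le L^n\int\varphi . \tag{11}$$

**Lemma 4** *Fix a word. If $G\in\mathcal C$, then $T_{G,v}$ is a bijection of $\mathbb R^n$, and there is $\ell_G>0$ such that*

$$\|T_{G,v}(z)-T_{G,v}(z')\|\ge\ell_G\|z-z'\|\quad\text{for all }z,z',v.$$

*There is also a constant $C$ such that $\|T_{G,v}(z)-T_{G',v}(z)\|\le C\sup\|\nabla G-\nabla G'\|$ for all $G,G'\in\mathcal K$ and all $z,v$.*

**Proof.** Let $m=L$. At $r\ne0$, the Jacobian of $r\mapsto D_\pi(LI,r)$ is symmetric. With $\alpha=c\|r\|^s$, its eigenvalues are among

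$$\frac\tau{L+\alpha}\quad\text{and}\quad\frac{\tau(L+(1-s)\alpha)}{(L+\alpha)^2}.$$

So this map is $1/L$-Lipschitz. For $G\in\mathcal C$, each map (9) is then the identity minus a contraction with constant $1-\gamma_G/L$.

If $m=\mu$, the negative of (9) is the gradient of a strongly convex function with modulus $\gamma_G/\mu$. In both cases each map (9) is a bijection whose inverse is Lipschitz uniformly in $v$.

The last assertion follows by induction on $l$, since $D_\pi(mI,\cdot)$ is $1/m$-Lipschitz and each map (9) is $(1+L/m)$-Lipschitz. □

The model, unlike the recursion (7), is stable with respect to $\Delta$.

**Lemma 5** *Fix a word, a function $G\in\mathcal C$, an open set $U$, a quadratic polynomial $q$, and $R,\varepsilon>0$. There is $\delta>0$ such that, for every $G'\in\mathcal K$ with $\Delta(G,G')\le\delta$, the sets*

$$\{y\in B_R:\ Y_G(y,\nabla q(y))\in U,\ Y_{G'}(y,\nabla q(y))\notin U\},$$

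$$\{(y,v)\in B_R\times B_R:\ Y_G^+(y,v)\in U,\ Y_{G'}^+(y,v)\notin U\}$$

*have measure at most $\varepsilon$.*

**Proof.** It suffices to show that both maps converge almost everywhere along any sequence $G_i\in\mathcal K$ with $\Delta(G,G_i)\le2^{-i}$. The function $\sum_i\|H_{G_i}-H_G\|$ is integrable, so $H_{G_i}\to H_G$ almost everywhere. Together with (10), this settles the first map. It also gives $N_{G_i}\to N_G$ almost everywhere.

By (11), for every $y$,

$$\sum_i\int\big\|(H_{G_i}-H_G)(N_{G_i}(y,v))\big\|\,dv\le L^n\sum_i2^{-i}<\infty .$$

Hence $(H_{G_i}-H_G)(N_{G_i})\to0$ for almost every $(y,v)$. Since $H_G$ is continuous, $H_{G_i}(N_{G_i})\to H_G(N_G)$ almost everywhere. Now (10) yields $Y_{G_i}^+\to Y_G^+$ almost everywhere. □

## 4 Concentration of the Iterates

For $\eta\in(0,1)$, call a set *$\eta$-small* if it is a finite union of closed balls of total volume at most $\eta$ whose radii satisfy $\sum\varrho_i^{\,\eta}\le\eta$. A finite union of $\eta_i$-small sets is $\eta$-small whenever $\sum\eta_i\le\eta$.

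We first treat the situation in which the current point determines the tilt.

**Lemma 6** *Fix a word, a function $G\in\mathcal C$, an open ball $B$, a quadratic polynomial $q$, and $\eta\in(0,1)$. There are an $\eta$-modification $G'$ of $G$, an $\eta$-small set $W$ and an open set $U\subset W$ such that*

*(i) $G'=G$ outside $B\cup W$;*

*(ii) $\|H_{G'}-mI\|\le\eta$ on $U$;*

*(iii) $|\{y\in B:\ Y_{G'}(y,\nabla q(y))\notin U\}|\le\eta$.*

**Proof.** Write $v(y)=\nabla q(y)$ and $\pi_1=(\tau,c,s)$.

We begin by making the residual nonzero. Let $u_0$ be a smooth radial bump that vanishes outside $B$ and has nonzero gradient in $B$ except at the center. Apart from the center, the sets $\{y\in B:\nabla G(y)+\kappa\nabla u_0(y)=v(y)\}$ are disjoint for different $\kappa$. All but countably many of them are therefore null. After an $\eta/3$-modification inside $B$, we may thus assume that

$$r(y):=\nabla G(y)-v(y)\ne0\quad\text{for almost every }y\in B.$$

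Choose $r_0>0$ so that the open set $J=\{y\in B:\|r(y)\|>r_0\}$ satisfies $|B\setminus J|\le\eta/4$. Choose $\theta\in(0,1)$ with $\theta|B|\le\eta/4$, and then $\beta\in(0,\mu/2]$ with

$$C_\theta\beta<\gamma_G,\qquad C_\theta\beta\,(1+|B|)\le\eta/4. \tag{12}$$

Next we show that a small change of the Hessian at $y$ moves the point

$$z(y)=y-D_{\pi_1}(H_G(y),r(y))$$

in any desired direction. For $y\in J$ and a small vector $e$, put

$$d=D_{\pi_1}(H_G(y),r(y))-e,\qquad b=\big(H_G(y)+c\|r(y)\|^sI\big)e,$$

and use Powell's symmetric Broyden formula

$$A(y,e)=\frac{bd^T+db^T}{\|d\|^2}-\frac{\langle b,d\rangle}{\|d\|^4}\,dd^T .$$

Then $A(y,e)d=b$ and $\|A(y,e)\|\le3\|b\|/\|d\|$. On $J$ the quantity $\|r(y)\|$ is bounded above and away from zero. So there is $t>0$ such that $d\neq0$ and $\|A(y,e)\|\le\beta$ whenever $y\in J$ and $\|e\|\le t$. The equation $A(y,e)d=b$ says that $(H_G(y)+A(y,e)+c\|r(y)\|^sI)d=\tau r(y)$, that is,

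$$y-D_{\pi_1}\big(H_G(y)+A(y,e),\,r(y)\big)=z(y)+e. \tag{13}$$

We now place the targets. The points $T_{G,v(y)}(z(y))$, $y\in J$, form a bounded set. Take a finite set $P$ and a Borel map $a:J\to P$ with

$$\|a(y)-T_{G,v(y)}(z(y))\|\le\ell_Gt/2 .$$

Apply Lemma 1 to $P$ with a sufficiently small parameter and radius. We obtain an $\eta/3$-modification $\tilde G$ of $G$ that equals $G$ outside an $\eta/4$-small set $W$. There is an open set $U$ with $P\subset U\subset W$ on which $\|H_{\tilde G}-mI\|\le\eta$. By Lemma 4, we can also ensure that

$$\|T_{\tilde G,v}(z)-T_{G,v}(z)\|\le\ell_Gt/2\quad\text{for all }z,v.$$

For $y$ in the open set $\Omega=J\setminus W$, let $z'(y)=T_{\tilde G,v(y)}^{-1}(a(y))$. This is a Borel function, because Lemma 4 makes $T_{\tilde G,v}^{-1}(a)$ continuous in $v$. The last two inequalities give

$$\ell_G\|z'(y)-z(y)\|\le\|T_{G,v(y)}(z'(y))-T_{G,v(y)}(z(y))\|\le\ell_Gt .$$

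Hence $A(y):=A(y,z'(y)-z(y))$ is defined and has norm at most $\beta$. Since $\tilde G=G$ on $\Omega$, (13) yields

$$\Phi_{\tilde G}\big(y,\,H_G(y)+A(y),\,v(y)\big)=a(y)\in P\quad\text{for all }y\in\Omega. \tag{14}$$

It remains to realize $H_G+A$ approximately as a Hessian. Apply Lemma 2 to $\Omega$ and $A$ with a small $\varepsilon\le\eta/4$, and put $G'=\tilde G+u$. By (12), $G'$ belongs to $\mathcal C$ and is an $\eta/3$-modification of $\tilde G$ when $\varepsilon$ is small. Properties (i) and (ii) hold because $u$ is supported in $\Omega$.

The arguments of $\Phi_{\tilde G}$ in (14) lie in a compact subset of its domain, and $U$ is a fixed neighborhood of the finite set $P$. By (10) and uniform continuity, for small $\varepsilon$ we have $Y_{G'}(y,v(y))\in U$ at every $y\in\Omega$ where $\|\nabla^2u(y)-A(y)\|\le\varepsilon$. The other points of $B$ have measure at most

$$|B\setminus J|+|W|+\theta|B|+\varepsilon\le\eta .$$

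This proves (iii). □

When the starting point and the tilt vary independently, an iterate does not determine the tilt. The first Newton step reduces this case to finitely many instances of Lemma 6.

**Lemma 7** *Fix a word, a function $G\in\mathcal C$, an open ball $B$, $R>0$ and $\eta\in(0,1)$. There are an $\eta$-modification $G'$ of $G$ and an open set $U$, contained in an $\eta$-small set, such that $\|H_{G'}-mI\|\le\eta$ on $U$ and*

$$\big|\{(y,v)\in B_R\times B_R:\ y\notin B,\ N_{G'}(y,v)\in B,\ Y_{G'}^+(y,v)\notin U\}\big|\le\eta. \tag{15}$$

**Proof.** Let $0<\eta'\le\eta/2$. By Lemma 3, some $\eta'$-modification $G_0$ of $G$ coincides with quadratic polynomials $q_1,\dots,q_M$ on disjoint open cubes $Q_1,\dots,Q_M$ that cover $B_R$ up to measure $\eta'$.

For $i=1,\dots,M$ in turn, apply Lemma 6 to $G_{i-1}$, $B$ and $q_i$ with a parameter $\eta_i$, obtaining $G_i$, $W_i$ and $U_i$. Let $\delta_i$ be given by Lemma 5 for $G_i$, $U_i$, $q_i$, a ball containing $B$, and $\varepsilon=\eta_i$. Choose the parameters successively so that

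$$\eta_i\le2^{-i}\min\{\eta',\delta_1,\dots,\delta_{i-1}\}.$$

Put $G'=G_M$, $W=\bigcup W_i$ and $U=\bigcup U_i$. Then $G'$ is a $2\eta'$-modification of $G$, the set $W$ is $\eta'$-small, and (6) gives $\|H_{G'}-mI\|\le\eta'$ on $U$. Since $\Delta(G_i,G')\le\delta_i$, the sets

$$E_i=\{y'\in B:\ Y_{G'}(y',\nabla q_i(y'))\notin U\}$$

have measure at most $2\eta'$.

Let $y\in Q_i\setminus(\overline B\cup W)$. Near $y$ we have $G'=q_i$, so the point $y'=N_{G'}(y,v)$ satisfies $\nabla q_i(y')=v$. If $(y,v)$ belongs to the set in (15), then $y'\in E_i$. Hence $v$ lies in $\nabla q_i(E_i)$, a set of measure at most $2L^n\eta'$. The remaining points $y\in B_R\setminus B$ have measure at most $2\eta'$. The measure in (15) is therefore at most $2(1+L^n)|B_R|\eta'$, which is at most $\eta$ for small $\eta'$. □

We can now prove the main result.

**Theorem 1** *Let $\hat f$, $\mu$, $m$ and $\mathcal P$ satisfy (4), (5) and (8). Let $X\subset\mathbb R^n$ be countable and let $\delta>0$. There are a strongly convex function $f:\mathbb R^n\to\mathbb R$, with regularization $F\in\mathcal K$, and a set $Z$ of Hausdorff dimension zero with the following properties.*

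*(i) $\sup|f-\hat f|\le\delta$, $\Delta(F,\hat F)\le\delta$, and $\mu I\prec\nabla g\prec LI$ almost everywhere.*

*(ii) At every $z\in Z$, the map $g$ is differentiable and $\partial_Bg(z)=\{mI\}$.*

*(iii) For almost every $v$ and every $x^0\in X$, every run with rules in $\mathcal P$ is well defined and satisfies $x^k+\lambda v\in Z$ for all $k\ge1$.*

*(iv) For almost every $(x^0,v)\in\mathbb R^{2n}$, every run that begins with the Newton rule and continues with rules in $\mathcal P$ is well defined and satisfies $x^k+\lambda v\in Z$ for all $k\ge2$.*

**Proof.** We list two kinds of tasks. A task of the first kind is a triple $(w,B,q)$. Here $w$ is a word, $B$ is an open ball with rational center and radius, and $q(y)=\|y-x^0\|^2/(2\lambda)$ for some $x^0\in X$. A task of the second kind is a pair $(w,B)$. There are countably many tasks. Arrange them in a sequence in which each occurs infinitely often.

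Put $G_0=\hat F$. At stage $j\ge1$, apply to $G_{j-1}$ Lemma 6 if the $j$th task is of the first kind, and Lemma 7 with $R=j$ if it is of the second kind. Use the parameter

$$\eta_j=2^{-j}\min\{1,\delta,\delta_1,\dots,\delta_{j-1}\}.$$

This gives $G_j$ and $U_j$. Then take $\delta_j$ from Lemma 5 for the word of the task, $G_j$, $U_j$ and $\varepsilon=2^{-j}$. In that lemma use a radius $R\ge j$ with $B\subset B_R$, and use the polynomial $q$ of the task if it has one. Decrease $\delta_j$ so that $\delta_j\le2^{-j}\min\{1,\gamma_{G_j}\}$.

The functions $G_j$ and their gradients converge uniformly to a function $F\in\mathcal K$ and its gradient $g$. The fields $H_{G_j}-H_{\hat F}$ converge in $L^1$. Their limit is the distributional derivative of the Lipschitz map $g-\nabla\hat F$, so it equals $H_F-H_{\hat F}$ almost everywhere. Thus

$$\Delta(F,\hat F)\le\delta,\qquad\Delta(F,G_j)\le\delta_j. \tag{16}$$

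Proposition 1 provides $f$. Wherever $H_F$ has the eigenvalue $\mu$ or $L$, we have $\|H_F-H_{G_j}\|\ge\gamma_{G_j}$. By (16), these points have measure at most $2^{-j}$ for every $j$. This proves (i).

Define

$$Z=\bigcap_{i\ge1}\bigcup_{j\ge i}U_j .$$

Let $s>0$. For large $i$, the set $\bigcup_{j\ge i}U_j$ is covered by balls whose radii satisfy $\sum\varrho^s\le\sum_{j\ge i}\eta_j$. The right-hand side tends to zero, so $Z$ has Hausdorff dimension zero.

By (6), we have $\|H_{G_i}-mI\|\le2^{1-j}$ on $U_j$ for all $i\ge j$. Hence $y\mapsto g(y)-my$ is $2^{1-j}$-Lipschitz on every ball contained in $U_j$. A point of $Z$ lies in infinitely many of the open sets $U_j$, and (ii) follows.

Consider a task $(w,B,q)$ and the stages $j$ at which it occurs. By Lemma 6, the choice of $\delta_j$, and (16),

$$|\{y\in B:\ Y_F(y,\nabla q(y))\notin U_j\}|\le2^{1-j}.$$

The Borel-Cantelli lemma gives $Y_F(y,\nabla q(y))\in Z$ for almost every $y\in B$. The equation $v=\nabla q(y)$ means $y=x^0+\lambda v$. Taking all tasks of the first kind, we find that for almost every $v$,

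$$Y_F(x^0+\lambda v,v)\in Z\quad\text{for all words and all }x^0\in X. \tag{17}$$

Now consider a task $(w,B)$. Since $\sum\Delta(F,G_j)<\infty$, we have $H_{G_j}\to H_F$ and hence $N_{G_j}\to N_F$ almost everywhere. By the Borel-Cantelli lemma, almost every $(y,v)$ lies in only finitely many of the exceptional sets supplied by Lemmas 5 and 7. Take a pair with both properties, and suppose that $y\notin B$ and $N_F(y,v)\in B$. At every late stage $j$ at which the task occurs, we obtain successively

$$N_{G_j}(y,v)\in B,\qquad Y_{G_j}^+(y,v)\in U_j,\qquad Y_F^+(y,v)\in U_j .$$

Therefore $Y_F^+(y,v)\in Z$. For almost every $(y,v)$ we have $g(y)\ne v$, so some rational ball contains $N_F(y,v)$ but not $y$. It follows that for almost every $(y,v)$,

$$Y_F^+(y,v)\in Z\quad\text{for all words}. \tag{18}$$

Finally we compare the model with the runs (7). For almost every $v$, (17) holds and $g$ is differentiable at $y^0=x^0+\lambda v$ for all $x^0\in X$. The point $y^1$ equals $Y_F(y^0,v)$ for the word $(\pi_0)$. Suppose that $y^k=Y_F(y^0,v)$ for the word $(\pi_0,\dots,\pi_{k-1})$. Then $y^k\in Z$ by (17), and $\nabla g(y^k)=mI$ by (ii). So the next step of (7) is the map (9), and the same identity holds for $k+1$. This proves (iii).

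For almost every $(y^0,v)$, the map $g$ is differentiable at $y^0$ and, by (11), at $y^1=N_F(y^0,v)$. The same induction, started at $y^1$ and based on (18), proves (iv). □

The indices in (iii) and (iv) are the smallest possible. For any null set $Z$ and any $x^0$, we have $x^0+\lambda v\notin Z$ for almost every $v$. By (11), for any $F\in\mathcal K$ the first Newton iterate satisfies $x^1+\lambda v\notin Z$ for almost every $(x^0,v)$.

Note also that the exceptional null sets in Theorem 1 do not depend on the sequence of rules. The rules may therefore be selected adaptively, for instance by a line search.

## 5 Linear Convergence and Nonconvergence

We return to the algorithm of Section 3. Let $\mathcal A$ be a countable set of pairs $(c,s)$ with $c\ge0$ and $0\le s\le2$. Call the shifts *admissible* if $\alpha_k\to0$ and each $\alpha_k$ equals $c\|g_v(x^k)\|^s$ for some $(c,s)\in\mathcal A$, which may depend on $k$. One set $\mathcal A$ can accommodate all nonnegative rational sequences tending to zero, any one prescribed real sequence of this kind, and the choice $\alpha_k=\|g_v(x^k)\|$.

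**Theorem 2** *Let $f$ be given by Theorem 1 with $m=L$ and $\mathcal P=\{(\rho^i,c,s):i\ge0,\ (c,s)\in\mathcal A\}$. Run the algorithm with admissible shifts in either of the following situations:*

*(a) $x^0\in X$, and $v$ lies outside a fixed null set;*

*(b) $(x^0,v)$ lies outside a fixed null set, $\alpha_0=0$, and $\tau_0=1$.*

*Then, for all $k\ge1$ in case (a) and all $k\ge2$ in case (b), we have $\partial_Bg_v(x^k)=\{I/\lambda\}$, $\tau_k=1$ and*

$$x^{k+1}=x^k+\frac{p_v(x^k)-x^k}{1+\lambda\alpha_k}. \tag{19}$$

*The iterates converge to the solution $\bar x$ of (1) without reaching it, $g_v$ has a positive definite derivative at $\bar x$, and*

$$\liminf_{k\to\infty}\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\ \ge\ 1-\lambda\|\nabla g_v(\bar x)\|\ >\ 0. \tag{20}$$

**Proof.** By (3), the algorithm generates a run in the sense of (7). Theorem 1 gives $\partial_Bg_v(x^k)=\{LI\}$ for the stated $k$. For these $k$ we have $L\|d^k\|^2\le-\langle g_v(x^k),d^k\rangle$, and so

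$$F_v(x^k+d^k)-F_v(x^k)\le\langle g_v(x^k),d^k\rangle+\tfrac L2\|d^k\|^2\le\tfrac12\langle g_v(x^k),d^k\rangle .$$

Hence $\tau_k=1$, which gives (19). This is a gradient step on $F_v$ with step size $1/(L+\alpha_k)$. It contracts the distance to $\bar x$ by a factor of at most $1-\mu/(L+\alpha_k)$, so $x^k\to\bar x$.

The point $\bar y=\bar x+\lambda v$ satisfies $g(\bar y)=v$, and the Lipschitz map $g$ sends null sets to null sets. Thus, for almost every $v$, the derivative $\bar H=\nabla g(\bar y)$ exists and satisfies $\mu I\prec\bar H\prec LI$. In particular $\bar y\notin Z$, so the iterates never equal $\bar x$. Since $\alpha_k\to0$,

$$x^{k+1}-\bar x=(I-\lambda\bar H)(x^k-\bar x)+o(\|x^k-\bar x\|),$$

and (20) follows. □

With $\varepsilon_k=2^{-k^2}$, inequality (20) gives $\varepsilon_k=o(\|g_v(x^k)\|^2)$. Every hypothesis of [6, Theorem 4] other than semismoothness then holds.

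The condition $\tau_0=1$ in (b) can be made automatic. If $\lambda c_1>1/(1-2\sigma)$, then (5) permits $\mu=L/(2-2\sigma)$. Since $\mu\|d^k\|^2\le-\langle g_v(x^k),d^k\rangle$, every unit step passes the test in Step 2. For such $f$, and with $(0,0)\in\mathcal A$, the algorithm with $\alpha_k\equiv0$ is exactly the proximal point algorithm from $x^2$ on, for almost every $(x^0,v)$.

The linear rate can also be made arbitrarily slow for most tilts.

**Corollary 1** *For every $\vartheta<1$ and $\varepsilon>0$, the function $f$ in Theorem 2 can be chosen so that the lower bound in (20) is at least $\vartheta$ for all $v$ outside a set of measure at most $\varepsilon$.*

**Proof.** Take $\hat f=\frac\kappa2\|\cdot\|^2$, so that $H_{\hat F}=\frac\kappa{1+\lambda\kappa}I$. By Theorem 1(i), $\|H_F-H_{\hat F}\|\le\sqrt\delta$ outside a set of measure at most $\sqrt\delta$. The image of this set under $g$ has measure at most $L^n\sqrt\delta$. For almost every other $v$, the bound in (20) is at least $(1+\lambda\kappa)^{-1}-\lambda\sqrt\delta$. Choose $\kappa$ and $\delta$ small. □

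Taking $m=\mu$, we obtain a form of Kummer's example that survives perturbation of the right-hand side.

**Theorem 3** *For every $\varepsilon>0$ there are a strongly convex function $f:\mathbb R^n\to\mathbb R$ and a set $E$ with $|E|\le\varepsilon$ such that, for every $v\notin E$ and almost every $x^0$, the undamped Newton iteration*

$$x^{k+1}=x^k-\nabla g_v(x^k)^{-1}g_v(x^k)$$

*is well defined and does not converge.*

**Proof.** Apply Theorem 1 with $\hat f=\frac{3L}2\|\cdot\|^2$ and $m=\mu=L/4$, so that $H_{\hat F}=3\mu I$. Take $\delta=\varepsilon\mu/L^n$. The set on which $\|H_F-3\mu I\|\ge\mu$ has measure at most $\delta/\mu$. It contains $Z$ and all points where $g$ is not differentiable. Let $E$ be its image under $g$, together with the tilts for which Theorem 1(iv) fails on a set of starting points of positive measure. The latter tilts form a null set by Fubini's theorem, so $|E|\le\varepsilon$.

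Let $v\notin E$. Then $\bar H=\nabla g_v(\bar x)$ exists, $\bar H\succ2\mu I$, and $\bar x+\lambda v\notin Z$. For almost every $x^0$ and all $k\ge2$, we have $x^k\ne\bar x$ and $x^{k+1}=x^k-g_v(x^k)/\mu$. A limit of this sequence must be a zero of $g_v$, hence $\bar x$. Convergence to $\bar x$ would give

$$x^{k+1}-\bar x=(I-\bar H/\mu)(x^k-\bar x)+o(\|x^k-\bar x\|).$$

All eigenvalues of the symmetric matrix $I-\bar H/\mu$ are less than $-1$. The positive numbers $\|x^k-\bar x\|$ would therefore eventually increase, a contradiction. □

For $n=1$, the set $E$ cannot be null. Indeed, let $\mu_*>0$ be the essential infimum of $g'$. The tilts with $g_v'(\bar x)<2\mu_*$ have positive measure. For them, $|1-g_v'(\bar x)/V|$ is bounded by a constant less than 1 for all $V\in[\mu_*,L]$. So every well-defined Newton sequence that starts near $\bar x$ converges.

The failures above are caused by the use of the Hessian at the iterate. Let $f$ be any strongly convex function, and suppose that $g_v$ is differentiable at $\bar x$, as it is for almost every $v$. The number $h=\|g_v(x)\|$ is comparable to $\|x-\bar x\|$. Hence the matrix with columns $(g_v(x+he_i)-g_v(x))/h$, where $e_i$ are the coordinate vectors, tends to $\nabla g_v(\bar x)$ as $x\to\bar x$. The corresponding iteration, of the classical Steffensen type [11], is locally Q-superlinearly convergent. On the functions of Theorem 2, difference quotients thus give a superlinear local rate for almost every tilt, while exact Hessians give a linear one.

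## 6 Conclusion

We have shown that the semismoothness hypothesis of Fukushima and Qi cannot be traded for a generic choice of the tilt and the starting point. This remains true although the objective is strongly convex and its regularization is twice differentiable at the solution and at every iterate. For almost all data, two Newton steps can carry the iterates into a set of dimension zero on which the Hessian gives no information about the solution.

The examples concern exact evaluation. Adding noise with a density to each iterate would move it off the set $Z$ almost surely, and our theorems make no claim about such methods. For almost every starting point, as opposed to a countable set of them, our proof needs the first step to be a full unshifted Newton step. We do not know whether Theorem 1(iv) remains true when that step is damped or shifted.
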